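# LIMITS TO EXACT CALCULATION AND EXPLICIT ESTIMATION IN GRAPHICAL MODELS FOR QUALITATIVE AND QUANTITATIVE VARIABLES

Claude

*Autonomous unpublished manuscript*

We study undirected graphical models with conditional Gaussian distributions. When covariances may depend on the discrete variables, we prove lower bounds on the cost of exact likelihood calculations that use no complexity hypothesis and can be exponential on a tree. The bounds allow arbitrary smooth operations with a bounded number of arguments. They show that, on every triangulated graph, strong triangulation computes the normalizing constant optimally up to a factor polynomial in the number of vertices. A scalar switching Kalman filter with generic fixed parameters needs at least of the order of $2^p/p^2$ binary operations for $p$ observations. For homogeneous models on stars, exact programs of polynomial length exist if and only if $\mathrm{VP}=\mathrm{VNP}$. For both kinds of model, the maximum likelihood estimate can be expressed by arithmetic, radicals, exponentials and indefinite integrals if and only if the graph is decomposable. All results concern exact values, not approximations.

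*Key words and phrases.* Algebraic complexity, CG-distributions, decomposable models, Liouvillian functions, marked graphs, strong junction trees, switching Kalman filters.

**1. Introduction.** The aim of this article is to show that the special position of the decomposable models of Lauritzen and Wermuth (1989) is forced by the models themselves, and to determine what exact calculation costs outside that class.

A graph with discrete and continuous vertices is decomposable if and only if it is triangulated and has no *forbidden path*, that is, no path joining two nonadjacent discrete vertices through continuous vertices only [Leimer (1989)]. Decomposable models have explicit estimates. For other graphs, exact probabilities are found by adding edges until the graph is decomposable [Lauritzen (1992)]. This *strong triangulation* can turn a tree into a table of exponential size, and the same growth limits current methods [Agrawal and Dellaert (2026)].

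As an illustration, consider the *star* in which one continuous variable is joined to $p$ binary variables. The model has $3p+2$ parameters and normalizing constant

$$
Z=\sum_{i\in\{0,1\}^p}\Big(\frac{2\pi}{\psi_0+\psi^{\mathrm T}i}\Big)^{1/2}\exp\Big\{\lambda^{\mathrm T}i+\frac{(\eta_0+\eta^{\mathrm T}i)^2}{2(\psi_0+\psi^{\mathrm T}i)}\Big\}.\tag{1.1}
$$

The number of terms proves nothing, since the corresponding sum for a discrete tree takes linear time. We show, however, that every exact calculation of (1.1) uses at least $(2^p-1)/\binom{p+2}{2}$ operations, even if any smooth function of two arguments counts as one operation and all algebraic work is free. The same bound holds for the maximum likelihood estimate, and already for $p=2$ the estimate has no closed form.

Sections 2 and 3 contain the two facts behind the bound. The discrete margin of a mixed model has as many algebraically independent entries as a log-linear model that may be much larger, whereas a smooth operation can account for only a few of them. Section 4 deduces bounds for every graph. Section 5 treats a fixed distribution with only the evidence as input. For homogeneous models (Section 6) the superpolynomial bounds are conditional, and we show that this cannot be avoided without separating VP from VNP. Section 7 classifies all undirected mixed models by the form of their estimates. Two auxiliary arguments are placed in the appendices.

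The closest earlier work on cost is that of Lerner and Parr (2001), who proved NP-hardness for certain mixed polytrees, including switching Kalman filters. Known bounds for discrete models use a complexity hypothesis [Kwisthout, Bodlaender and van der Gaag (2010)] or forbid subtraction, in the tradition of Jerrum and Snir (1982). Counting the Taylor coefficients of a superposition goes back to Hilbert's thirteenth problem and Ostrowski (1920). Transcendence degree is a standard tool for polynomials with specially chosen coefficients; see Bürgisser, Clausen and Shokrollahi (1997) and, for quantum circuits, Jia and Wolf (2022). Shamos and Yuval (1976) bounded the number of square roots needed for a sum of radicals. The new point is that such counting gives nearly sharp bounds for standard statistical models.

Explicit estimates for decomposable mixed models are due to Lauritzen and Wermuth (1989) and Frydenberg and Lauritzen (1989). With only one kind of variable, the estimate is rational exactly for triangulated graphs [Geiger, Meek and Sturmfels (2006), Sturmfels and Uhler (2010)]. The former reference also gives data for the binary four-cycle whose estimate is not solvable by radicals. The quintic for the Gaussian four-cycle is well known [Drton, Sturmfels and Sullivant (2009)]. Améndola, Drton and Sturmfels (2016) found transcendental estimates in Gaussian mixtures with unobserved labels; in Section 7 all variables are observed. Our treatment of forbidden paths uses the method of Rosenlicht (1969) and Ax (1971).

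Nothing is claimed about approximation, which can be much cheaper: (1.1) is a one-dimensional integral of a product of $p+1$ simple factors. Chain graph models are not considered.

**2. CG-models and their discrete margins.** Let $\mathcal G$ be an undirected graph on $V=\Delta\cup\Gamma$, with $p$ discrete vertices $\Delta$ and $q$ continuous vertices $\Gamma$. Each discrete variable has finitely many levels $0,1,\dots$, and at least two. The set of cells is $\mathscr I$, and $\mathscr I_B$ is the marginal table for $B\subseteq\Delta$.

A *continuous component* $C$ is a connected component of $\mathcal G_\Gamma$. Its boundary $\operatorname{bd}(C)$ is the set of its discrete neighbours. A forbidden path exists exactly when some such boundary is incomplete. The *marginal graph* $\mathcal G^\Delta$ is obtained from $\mathcal G_\Delta$ by completing each of these boundaries.

For a cell $c$, let $\operatorname{supp}c=\{\delta:c_\delta\ne0\}$, and let $\chi_c(i)$ indicate that $i$ agrees with $c$ on $\operatorname{supp}c$. The *CG-model* consists of the densities

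$$
Z^{-1}\exp\{g(i)+h(i)^{\mathrm T}y-\tfrac12y^{\mathrm T}K(i)y\},\qquad K(i)\text{ positive definite}.
$$

Here $g$, $h_\gamma$ and $K_{\gamma\mu}$ are linear combinations of those $\chi_c$ for which, respectively, $\operatorname{supp}c$, $\operatorname{supp}c\cup\{\gamma\}$ and $\operatorname{supp}c\cup\{\gamma,\mu\}$ are complete, and $g(0)=0$. In the homogeneous or *HCG-model*, $K$ does not depend on $i$. The definitions below apply to either model.

Write $\lambda\in\mathbb R^s$ for the coefficients of $g$ and $\omega\in\Omega$ for those of $h$ and $K$. Then $\theta=(\lambda,\omega)$ is the canonical parameter of a regular exponential family of dimension $n$, say, with canonical statistic $T$. The mean value map $\tau=\nabla\log Z$ is an analytic diffeomorphism onto an open convex set [Barndorff-Nielsen (1978)]. The maximum likelihood estimate is $\hat\theta(t)=\tau^{-1}(t)$, where $t$ is the sample mean of $T$. We regard it as a function on this whole set.

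Given $I=i$, the continuous variables have mean $\xi(i)=K(i)^{-1}h(i)$ and covariance $\Sigma(i)=K(i)^{-1}$. The cell probabilities are

$$
P(i)=Z^{-1}(2\pi)^{q/2}\det K(i)^{-1/2}e^{g(i)+r(i)},\qquad r(i)=\tfrac12h(i)^{\mathrm T}K(i)^{-1}h(i).\tag{2.1}
$$

Let $\mathscr M\subseteq\mathbb R^{\mathscr I}$ be spanned by the $\chi_c$ with complete support, including the constant $\chi_0$. By Möbius inversion, a function belongs to $\mathscr M$ if and only if, for all nonadjacent $\delta,\varepsilon$, its mixed second difference vanishes on every set of four cells of the form

$$
i_\delta\in\{0,a\},\qquad i_\varepsilon\in\{0,b\},\qquad\text{all other coordinates fixed}.\tag{2.2}
$$

Let $\mathscr R$ be spanned by $\mathscr M$ and all the functions $r$ obtained as $\omega$ varies, and put

$$
D=\dim\mathscr R-1 .
$$

Finally, let $\mathscr F_B$ be the space of functions of $i_B$.

**PROPOSITION 2.1.** *We have $\mathscr R\subseteq\mathscr M+\sum_C\mathscr F_{\operatorname{bd}(C)}$, with equality for the CG-model. For both models, $\mathscr R\neq\mathscr M$ if and only if there is a forbidden path.*

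**PROOF.** The matrix $K(i)$ has one diagonal block for each component $C$. This block and $h(i)_C$ depend only on $i_{\operatorname{bd}(C)}$, which gives the inclusion.

Let $K_0$ be the identity minus a small positive multiple of the adjacency matrix of $\mathcal G_\Gamma$. The Neumann series shows that

$$
(K_0^{-1})_{\gamma\mu}>0\quad\text{whenever $\gamma$ and $\mu$ are in the same component.}\tag{2.3}
$$

Consider the CG-model. Fix $\gamma\in C$ and put $B=\operatorname{bd}(C)$ and $v(i_B)=\Sigma(i)_{\gamma\gamma}$. Given distinct $i_B$ and $j_B$, we may assume that $i_\delta=a\neq0$ and $j_\delta\ne a$ for some $\delta\in B$. Let $\mu\in C$ be adjacent to $\delta$. The coefficient of $1\{i_\delta=a\}$ in $K_{\mu\mu}$ does not affect $v(j_B)$, whereas the derivative of $v(i_B)$ with respect to it at $K_0$ is $-\{(K_0^{-1})_{\gamma\mu}\}^2\ne0$. Hence the values $v(i_B)$ are distinct for almost every $\omega$.

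Fix such a $K$, add $x>0$ to $K_{\gamma\gamma}$, and let $h$ be the unit vector $e_\gamma$. Then

$$
r(i)=\frac1{2\{x+1/v(i_B)\}} .
$$

These functions of $x$ have distinct poles and are therefore linearly independent. Thus the vectors $r$ span $\mathscr F_B$ as $x$ varies.

If all boundaries are complete, the inclusion gives $\mathscr R=\mathscr M$. Otherwise take nonadjacent $\delta,\varepsilon\in\operatorname{bd}(C)$, with neighbours $\gamma,\mu\in C$. For $K=K_0$ and $h(i)=1\{i_\delta=1\}e_\gamma+1\{i_\varepsilon=1\}e_\mu$, the function $r$ has a nonzero mixed difference by (2.3). □

For the CG-model, $D$ is thus the dimension of the hierarchical log-linear model generated by the discrete cliques and the boundaries. For the star (1.1), $D=2^p-1$.

Since $r$ has rational values at the rational points of $\Omega$, which are dense, $\mathscr R$ has a basis $1,f_1,\dots,f_D$ of integer-valued functions with $f_j(0)=0$. We take $f_1,\dots,f_s$ to be the $\chi_c$ occurring in $g$. Write

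$$
r=z_0(\omega)+\sum_{j=1}^Dz_j(\omega)f_j,\qquad w_j=\exp\{\lambda_j+z_j(\omega)\},\tag{2.4}
$$

where $\lambda_j=0$ for $j>s$. Each $z_j$ is a rational function of $\omega$ and a quadratic form in the coefficients of $h$. Now (2.1) becomes

$$
P(i)\propto\det K(i)^{-1/2}\prod_{j=1}^Dw_j^{f_j(i)}.\tag{2.5}
$$

We need a classical lemma.

**LEMMA 2.2.** *Let $u_1,\dots,u_N$ be real rational functions of $x=(x_1,\dots,x_n)$ such that no nontrivial integer combination of them is constant. Then $e^{u_1},\dots,e^{u_N}$ are algebraically independent over $\mathbb C(x)$.*

**PROOF.** An algebraic relation has the form $\sum_la_le^{v_l}=0$, with nonzero rational $a_l$ and with rational $v_l$ whose differences are nonconstant. Take a shortest relation of this form and divide by its first term. Every partial derivative of the result is a shorter relation, so each term is constant. Hence $e^v$ is rational for some nonconstant rational $v$. But on a suitable complex line $v$ has a pole, possibly at infinity, and there $e^v$ has an essential singularity. □

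**PROPOSITION 2.3.** *The $n$ coordinates of $\theta$ and the functions $w_1,\dots,w_D$ are algebraically independent over $\mathbb C$.*

**PROOF.** Suppose that $\sum_jn_j(\lambda_j+z_j)$ is constant. Varying $\lambda$ gives $n_j=0$ for $j\le s$, and taking $h=0$ shows that the constant is zero. The $n_j$ then define a linear functional on $\mathscr R$ that vanishes on $\mathscr M$ and on every $r$. Thus all $n_j$ are zero, and Lemma 2.2 applies. □

**3. Exact calculation and differential rank.** Let $F$ be a vector of analytic functions on an open ball $U\subseteq\mathbb R^n$, which may be arbitrarily small. A *program* for $F$ is a finite sequence of steps, each applying a smooth ($C^\infty$) function to at most two inputs or earlier results, such that the coordinates of $F$ appear among the results. The functions may be chosen freely for the problem at hand. The *length* is the number of steps.

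Our main bounds hold for a wider notion.

**DEFINITION 3.1.** A *scheme* for $F$ is a system of $N$ equations in the input $x$ and unknowns $u_1,\dots,u_N$, together with a smooth solution $u(x)$ on $U$ that includes the coordinates of $F$. The Jacobian with respect to $u$ must be nonsingular along the solution. Each equation is either a polynomial equation with real coefficients or a *gate*

$$
v_0=\varphi(v_1,\dots,v_k),
$$

where $\varphi$ is smooth and the $v_j$ are inputs or unknowns. The number $k$ is the *arity* of the gate.

Only gates are counted. Thus arithmetic, matrix inversion and the extraction of simple roots of polynomials are free, in any amount. A program is a scheme with arity at most two. A nonsingular fixed point of an iteration built from gates is also a scheme, and the gates of only one iteration are counted. So is a nondegenerate stationary point, under polynomial constraints, of a sum of $m$ smooth terms with $k$ arguments each: the terms and their gradients take $(k+1)m$ gates. The bounds therefore apply to message passing and variational methods of these forms, even when run to convergence.

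Define the *differential rank* $\rho_d(F)$ as the transcendence degree over $\mathbb R(x)$ of the field generated by the coordinates of $F$ and their partial derivatives of order at most $d$. For an analytic function on a connected domain it does not depend on the ball.

**PROPOSITION 3.2.** *If $F$ has a scheme with $m$ gates of arity at most $k$, then for every $d\ge1$,*

$$
\rho_d(F)\le m\binom{d+k}{k}.
$$

**PROOF.** Let $\Bbbk$ be the countable field generated by the coefficients of the polynomial equations. Among the derivatives of order $0,\dots,d$, choose $g_1,\dots,g_\rho$ algebraically independent over $\mathbb R(x)$, where $\rho=\rho_d(F)$. For each nonzero polynomial $Q$ over $\Bbbk$, the analytic function $Q(x,g(x))$ vanishes only on a null set. There is therefore a point $x^0\in U$ at which the numbers $g_j(x^0)$ are algebraically independent over $\Bbbk(x^0)$.

Replace each $\varphi$ by its Taylor polynomial of degree $d$ about the value its arguments take at $x^0$. The new system has the same solution and the same Jacobian at $x^0$. By implicit differentiation, its local solution also has the same derivatives there up to order $d$.

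Expanded in monomials, each Taylor polynomial has at most $\binom{d+k}k$ coefficients. Let $\mathbb L$ be generated over $\Bbbk(x^0)$ by all these coefficients. The point $u(x^0)$ is a nonsingular, hence isolated, complex zero of a square polynomial system over $\mathbb L$, so its coordinates are algebraic over $\mathbb L$. Implicit differentiation puts the derivatives of the solution in $\mathbb L(u(x^0))$. Hence every $g_j(x^0)$ is algebraic over $\mathbb L$, and

$$
\rho\le\operatorname{trdeg}\big(\mathbb L/\Bbbk(x^0)\big)\le m\binom{d+k}k.\qquad\square
$$

**REMARK 3.3.** Algorithms that branch on signs are covered when their operations are analytic. There are countably many execution paths, and at almost every input each quantity tested is either nonzero or identically zero nearby. The path is then followed on a whole ball, so the bound holds at almost every input. Some smoothness is indispensable: by Kolmogorov (1957), every continuous function on an $n$-dimensional cube can be obtained from $O(n^2)$ continuous binary operations.

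**4. The cost of likelihood calculations.** For fixed arity we can now determine the number of gates, up to a polynomial factor, for every graph.

**THEOREM 4.1.** *Consider the CG- or HCG-model on any graph with $p\geq1$, and let $F$ be $\log Z$, the mean value map $\tau$ or the estimate $\hat\theta$. On any ball, every scheme for $F$ with arity at most $k$ has at least*

$$
D\Big/\binom{p+k}{k}
$$

*gates, and there is a scheme with at most $D+1$ unary gates. For the CG-model, $D\ge|\mathscr I_{\operatorname{bd}(C)}|-1$ for every continuous component $C$.*

**PROOF.** The indicators $1\{I_\delta=a\}$, $a\ne0$, are coordinates of $T$. Their joint cumulants are derivatives of $\log Z$. The indicator of a cell is a polynomial of degree at most $p$ in them, so $P(i)$ is a polynomial in the derivatives of $\log Z$ of orders $1,\dots,p$. By (2.5),

$$
\prod_jw_j^{2f_j(i)}=\frac{P(i)^2\det K(i)}{P(0)^2\det K(0)} .
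$$

The integer matrix $(f_j(i))$ has rank $D$. Hence each $w_j$ is algebraic over the field generated by $\theta$ and these derivatives. Proposition 2.3 gives $\rho_p(\log Z)\ge D$ and $\rho_p(\tau)\ge D$.

The derivatives of $\tau$ up to order $p$, evaluated at $\hat\theta(t)$, are rational functions of $t$ and the derivatives of $\hat\theta$ up to order $p$. The field generated by $t$, $\hat\theta$ and the latter derivatives therefore has transcendence degree at least $n+D$ over $\mathbb R$. Thus $\rho_p(\hat\theta)\ge D$. In all three cases the lower bound follows from Proposition 3.2.

Conversely, $D$ exponentials give the $w_j$. By (2.5), the probabilities $P(i)$, the map $\tau$ and the quantity $e^{-z_0}Z$ are then obtained by arithmetic and square roots of positive numbers. One logarithm gives $\log Z$. For $\hat\theta$, treat $\theta$ as unknown and append the equations $\tau(\theta)=t$. The system is nonsingular because $\operatorname{Cov}(T)$ is. The last assertion is contained in Proposition 2.1. □

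Next we count all operations. Strong triangulation amounts to the following program. For each component $C$ and each cell of $\mathscr I_{\operatorname{bd}(C)}$, evaluate the Gaussian integral over $y_C$. Then sum out the discrete variables along a junction tree for a triangulation of $\mathcal G^\Delta$.

Let $M$ be the largest number of cells in a clique of that triangulation. Each table of values of $g$, $h_\gamma$ or $K_{\gamma\mu}$ that is needed can be formed from the coefficients in $O(pM)$ additions, by summing over one coordinate at a time. The integrals take $O(q^3M)$ steps. The whole program has length

$$
O(|V|^3M).\tag{4.1}
$$

**COROLLARY 4.2.** *Let $\mathcal G$ be triangulated, with $p\ge1$, and let $M$ be the largest number of cells in a clique of $\mathcal G^\Delta$. The shortest program for $\log Z$ in the CG-model has length between $(M-1)/\binom{p+2}2$ and $O(|V|^3M)$. Thus strong triangulation is optimal within a factor $O(|V|^5)$.*

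**PROOF.** By Proposition A.1, $\mathcal G^\Delta$ is already triangulated, so (4.1) applies. By the same proposition, each of its cliques is complete in $\mathcal G$ or is a boundary. Hence $D\ge M-1$ by Proposition 2.1, and Theorem 4.1 gives the lower bound. □

For the star, Theorem 4.1 gives the bound stated in the Introduction. That bound remains exponential for gates with as many as $p/10$ arguments, since then $\binom{p+k}k\le2^{0.49p}$.

**5. Fixed distributions and switching filters.** In expert systems and in filtering, the distribution is fixed and only the evidence varies. One might hope to gain by preparing a short program for that particular distribution. The results of this section allow any amount of such preparation.

**LEMMA 5.1.** *Let $L=\sum_{j=1}^Na_je^{u_j}$, with constants $a_j>0$ and with $u_j$ as in Lemma 2.2. Suppose that each term is a linear combination over $\mathbb R(x)$ of derivatives of $L$ of order at most $d$. Then $\rho_d(L)\ge N$, and $\rho_d(L_1/L)\ge N/2$ for every nonempty proper subsum $L_1$.*

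**PROOF.** The terms are algebraically independent over $\mathbb R(x)$, which proves the first claim. Put $F=L_1/L$. Replacing $F$ by $1-F$ if necessary, we may assume that $L_1$ has at most $N/2$ terms. Since $L=L_1/F$, all $N$ terms lie in the field generated over $\mathbb R(x)$ by the terms of $L_1$ and the derivatives of $F$ up to order $d$. □

Let $(I,Y)$ have a fixed CG-distribution, with $Y$ scalar and with conditional means $\xi(i)$ and variances $v(i)$. The evidence consists of a likelihood factor $\exp(x_{\delta,i_\delta})$ for each discrete variable and a measurement $y$ of $Y$ with independent $\mathscr N(0,\sigma^2)$ error. Its likelihood is

$$
L(x,y)=\sum_i\frac{P(i)}{\sqrt{2\pi\{v(i)+\sigma^2\}}}\exp\Big\{\sum_\delta x_{\delta,i_\delta}-\frac{\{y-\xi(i)\}^2}{2\{v(i)+\sigma^2\}}\Big\}.
$$

**PROPOSITION 5.2.** *Suppose that the variances $v(i)$ are distinct. For all but countably many $\sigma^2$, every scheme of arity at most $k$ with input $(x,y)$ needs at least $|\mathscr I|/\binom{p+k}k$ gates for $L$. It needs at least half that number for any one posterior probability of the form $\Pr(I_\delta=a\mid x,y)$.*

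**PROOF.** A nontrivial integer combination of the numbers $1/\{v(i)+\sigma^2\}$ is a nonzero rational function of $\sigma^2$ and has finitely many zeros. Outside a countable set of values of $\sigma^2$, the coefficients of $y^2$ therefore show that the exponents satisfy the condition of Lemma 2.2. Differentiating once in each $x_{\delta,i_\delta}$ isolates term $i$. Now apply Lemma 5.1 and Proposition 3.2. □

By the proof of Proposition 2.1, this applies to the margin $(I_{\operatorname{bd}(C)},Y_\gamma)$, $\gamma\in C$, of almost every distribution in any CG-model.

Evidence on the discrete variables is not essential. Consider a scalar Kalman filter whose observations may be outliers:

$$
X_1\sim\mathscr N(0,v),\qquad X_{j+1}=aX_j+\mathscr N(0,\sigma^2),\qquad Y_j=cX_j+\mathscr N(0,\kappa_{I_j}).
$$

The sequence $I\in\{0,1\}^p$ has any strictly positive distribution. Given $I$, the variable $X_1$ and all errors are independent.

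**THEOREM 5.3.** *Fix $(a,c,v,\sigma^2,\kappa_0,\kappa_1)$ algebraically independent over $\mathbb Q$, as is true of almost all values. For every $p$, a scheme of arity at most $k$ with input $(y_1,\dots,y_p)$ needs at least $2^p/\binom{p+k}k$ gates for the likelihood, and at least half that number for $\Pr(I_p=1\mid y_1,\dots,y_p)$.*

**PROOF.** The likelihood is a positive combination of the $e^{u_i}$, where $u_i=-\frac12y^{\mathrm T}S_i^{-1}y$ and $S_i=\operatorname{Cov}(Y\mid I=i)$. We verify the two conditions of Lemma 5.1 with $d=p$.

Suppose that $\sum_in_iS_i^{-1}=0$ with integers $n_i$. By algebraic independence this is an identity in the six parameters. We may therefore put $a=c=\sigma^2=\kappa_0=1$ and $\kappa_1=\frac12$. Let $J_i$ be the value of $\mathbf 1^{\mathrm T}S_i^{-1}\mathbf 1$ at $v=0$, which is the Fisher information in $Y$ about $X_1$. The formula for a rank one update gives

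$$
\mathbf 1^{\mathrm T}S_i^{-1}\mathbf 1=\frac1{v+1/J_i},\qquad J_{i_1\cdots i_p}=1+i_1+\frac{J_{i_2\cdots i_p}}{1+J_{i_2\cdots i_p}},
$$

with $J=0$ for the empty sequence. The integer part of $J_i$ determines $i_1$, and its fractional part determines $J_{i_2\cdots i_p}$. Thus the $J_i$ are distinct, the displayed functions of $v$ have distinct poles, and all $n_i$ vanish.

For $A\subseteq\{1,\dots,p\}$, let $\partial_A=\prod_{j\in A}\partial/\partial y_j$. The determinant of the $2^p\times2^p$ matrix $(e^{-u_i}\partial_Ae^{u_i})$ is a polynomial in $y$ whose coefficients are rational functions over $\mathbb Q$ of the parameters. At $c=0$ the matrix is the tensor product of the matrices

$$
\begin{pmatrix}1&1\\-y_j/\kappa_0&-y_j/\kappa_1\end{pmatrix},
$$

so the determinant is not identically zero. It is then a nonzero polynomial in $y$ at our parameter values. Inverting the matrix expresses each term of $L$ by the derivatives $\partial_AL$. □

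**6. Homogeneous models.** In an HCG-model $D$ is at most quadratic in the number of parameters, because $r$ is a combination of products of two of the $\chi_c$ occurring in $h$. Any large cost must then come from arithmetic. We show that a program for the mixed model yields programs for *all* pairwise discrete models on the marginal graph, although these can have many more parameters.

By the *pairwise submodel* we mean that $K$ is constant, $g$ has at most two-factor terms $\lambda_{\delta\varepsilon}(a,b)$, and $h(i)=\eta_0+\sum_\delta\eta_\delta(i_\delta)$ with $\eta_\delta(0)=0$. A program valid throughout the CG- or HCG-model restricts to this submodel. An *arithmetic circuit* uses addition, multiplication and arbitrary complex constants.

**THEOREM 6.1.** *Suppose that a program of length $m$ computes $\log Z$ on a ball in the pairwise submodel, and let $\ell$ be the total number of levels. Then, for all complex tables $W_{\delta\varepsilon}$ on the edges of $\mathcal G^\Delta$, the polynomial*

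$$
N_W(x)=\sum_{i:\ \text{all }i_\delta\ne0}\ \prod_\delta x_{\delta,i_\delta}\prod_{\{\delta,\varepsilon\}}W_{\delta\varepsilon}(i_\delta,i_\varepsilon)
$$

*has an arithmetic circuit of size $O((m+\ell)p^8)$.*

**PROOF.** In the submodel,

$$
g(i)+r(i)-r(0)=\sum_\delta\alpha_\delta(i_\delta)+\sum_{\{\delta,\varepsilon\}}\beta_{\delta\varepsilon}(i_\delta,i_\varepsilon),
$$

where the last sum is over the edges of $\mathcal G^\Delta$ and terms involving level $0$ vanish. Here $\alpha_\delta(a)$ is a main effect plus a function of $\omega$, and

$$
\beta_{\delta\varepsilon}(a,b)=\lambda_{\delta\varepsilon}(a,b)+\eta_\delta(a)^{\mathrm T}K^{-1}\eta_\varepsilon(b),
$$

the first term being absent on edges not in $\mathcal G$.

No nontrivial combination of the $\beta_{\delta\varepsilon}(a,b)$, $a,b\neq0$, is constant. Indeed, varying $\lambda$ excludes the edges of $\mathcal G$. Each remaining term is isolated by setting all $\eta$ other than $\eta_\delta(a)$ and $\eta_\varepsilon(b)$ to zero, and it is nonconstant by (2.3). By Lemma 2.2, the arrays $W=e^\beta$ arising from our ball are Zariski dense in the space of all complex arrays.

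Define $Q_W$ like $N_W$, but summing over all cells and taking factors that involve level $0$ to be one. Fix a point of the ball and vary only the main effects. Then $Z$ is a constant multiple of $Q_W(x)$, with $x=e^\alpha$. Thus $Q_W$ has a program of length at most $m+\ell+1$ near some point $x^0$.

Replace each step by its Taylor polynomial of degree $p$, which takes $O(p^2)$ arithmetic operations. The result agrees with $Q_W$ to order $p$ at $x^0$. The homogeneous parts of degree at most $p$ of a circuit can be computed at the cost of a factor $O(p^2)$ in size [Strassen (1973)]. Apply this in the variables $x-x^0$. As $Q_W$ has degree $p$, we obtain a circuit for it of size at most $m'=O((m+\ell)p^4)$.

The set of complex $W$ for which $Q_W$ has a circuit of size at most $m'$ is a finite union of projections of algebraic sets. It is therefore constructible. Being Zariski dense, it contains a nonempty Zariski open set. Given any $W$, choose a line through $W$ that meets this open set, and hence lies in it except for finitely many points. Along the line, $Q_W$ has degree at most $\binom p2$. Lagrange interpolation gives a circuit of size $O(p^2m')$. Finally, $N_W$ is the homogeneous part of $Q_W$ of degree $p$. □

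Valiant (1979) showed that the permanent has arithmetic circuits of polynomial size if and only if $\mathrm{VP}=\mathrm{VNP}$, here taken over $\mathbb C$. In that case so does every family of multilinear polynomials in polynomially many variables whose coefficients are zero or one and computable in polynomial time.

**COROLLARY 6.2.** *For the HCG-models on stars with $p$ discrete leaves of $p+1$ levels each, $\log Z$ has programs of length polynomial in $p$ if and only if $\mathrm{VP}=\mathrm{VNP}$.*

**PROOF.** The model equals its pairwise submodel, and $\mathcal G^\Delta$ is complete. With $W_{\delta\varepsilon}(a,b)=1\{a\ne b\}$, the polynomial $N_W$ is the permanent. Conversely, if $\mathrm{VP}=\mathrm{VNP}$, then $Q_W(x)$ has small circuits as a polynomial in $(W,x)$. Evaluate it at $(e^\beta,e^\alpha)$, representing complex numbers by real pairs. □

For general classes of graphs we use the algebraic form of the usual assumption that counting cliques is not fixed-parameter tractable:

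**(H)** There is no exponent $c$ such that, for every fixed $k$, the polynomials $\sum_{v\in\{1,\dots,L\}^k}\prod_{a<b}x_{ab}(v_a,v_b)$ have arithmetic circuits of size $O(L^c)$.

**COROLLARY 6.3.** *Assume* (H), *and consider the CG- or HCG-models on a class of graphs, with arbitrary numbers of levels. Then $\log Z$ has programs, valid on the whole parameter space, of length polynomial in $|V|$ and the largest number of levels if and only if the marginal graphs have bounded treewidth.*

**PROOF.** Sufficiency follows from (4.1). For necessity we use the grid encoding of Grohe, Schwentick and Segoufin (2001). If the treewidth is unbounded, then for each $k$ some $\mathcal G^\Delta$ has the $k\times k$ grid as a minor [Robertson and Seymour (1986)]. Let the disjoint connected sets $B_{ab}$ represent the grid points.

Give each variable $L^2$ nonzero levels $(u,v)$. Let $W$ enforce equal levels within each $B_{ab}$, equal $u$ along rows and equal $v$ along columns, and let $W=1$ on the other edges. At one vertex of $B_{ab}$, substitute for $x$ the variable $x_{ab}(u,v)$ if $a<b$ and the constant $1\{u=v\}$ if $a=b$. At all other vertices of these sets substitute $1$, and at each vertex outside them substitute the indicator of a single level. Then $N_W$ becomes the polynomial in (H). Theorem 6.1 gives circuits for it whose exponent of $L$ does not depend on $k$. □

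**7. Explicit estimates and decomposable models.** We now ask whether the estimate is given by a formula of any length. We work in the field of quotients of complex-valued analytic functions of $t$ on a ball, and write $\partial_a=\partial/\partial t_a$. Consider towers

$$
\mathbb C(t)=\mathbb F_0\subseteq\dots\subseteq\mathbb F_N,\qquad\mathbb F_l=\mathbb F_{l-1}(\zeta_l),
$$

in which each step is of one of three types:

1. $\partial_a\zeta_l\in\mathbb F_{l-1}$ for all $a$;
2. $\partial_a\zeta_l/\zeta_l\in\mathbb F_{l-1}$ for all $a$;
3. $\zeta_l$ is algebraic over $\mathbb F_{l-1}$.

Every field in such a tower is closed under differentiation. A vector of functions is *Liouvillian* if its coordinates lie in such a tower. It has a *closed form* if steps of types 1 and 2 suffice. Closed forms include everything built from arithmetic, radicals, exponentials, logarithms and indefinite integrals. They do not provide for infinite series, definite integrals with parameters or inversion of functions.

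By (2.1), the estimated canonical parameters have either property exactly when the estimated moment characteristics $(P,\xi,\Sigma)$ do.

**THEOREM 7.1.** *For the CG- or HCG-model on an undirected graph $\mathcal G$, the maximum likelihood estimate of $(P,\xi,\Sigma)$, as a function of $t$, satisfies the following.*

(i) *If $\mathcal G$ is decomposable, it is rational.*

(ii) *If $\mathcal G$ has no forbidden path but is not triangulated, it is algebraic but has no closed form on any ball.*

(iii) *If $\mathcal G$ has a forbidden path, it is not Liouvillian on any ball.*

*In particular, it has a closed form if and only if $\mathcal G$ is decomposable.*

Part (i) is the known reduction to relative frequencies and least squares [Lauritzen and Wermuth (1989), Sections 6 and 7]. In case (ii), Proposition 2.1 gives $D=s$. Then $(\omega,w)$ parametrizes the model and the mean value map is algebraic in these coordinates by (2.5), so its inverse is algebraic. The absence of a closed form is proved in Appendix B.

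For (iii) we enlarge the model by letting $\lambda_{s+1},\dots,\lambda_D$ vary freely, that is, by adding $f_{s+1},\dots,f_D$ to the canonical statistics. Through (2.4), the *enlarged family* is parametrized by

$$
(\omega,w)\in\mathscr X=\Omega\times(0,\infty)^D .
$$

For a function $f$ of the cell, let

$$
\beta_f=\operatorname{Cov}(T)^{-1}\operatorname{Cov}(T,f)
$$

be its vector of regression coefficients on $T$, regarded as a function on $\mathscr X$. Write $dz_j(\beta_f)$ for the derivative of $z_j$ in the direction given by the $\omega$-coordinates of $\beta_f$. The statistical part of the proof is the following lemma.

**LEMMA 7.2.** *If $f\in\mathscr R$ and $dz_j(\beta_f)$ is constant on $\mathscr X$ for every $j>s$, then $f\in\mathscr M$.*

**PROOF.** Since $z_j$ is a quadratic form in the coefficients of $h$, its differential vanishes at $h=0$. The constants are therefore zero. Write the best linear predictor of $f$ from $T$ as

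$$
\phi(i,y)=\dot g(i)+\dot h(i)^{\mathrm T}y-\tfrac12y^{\mathrm T}\dot K(i)y .
$$

The derivative of $r$ in the direction $(\dot h,\dot K)$ is $\dot r=\dot h^{\mathrm T}\xi-\frac12\xi^{\mathrm T}\dot K\xi$. By (2.4), $\dot r\in\mathscr M$ at every point of $\mathscr X$.

Take a point at which $K$ does not depend on $i$. Every entry of $\dot K$ belongs to $\mathscr M$, and hence so does

$$
\mathrm E(\phi\mid I)=\dot g+\dot r-\tfrac12\operatorname{tr}(\dot KK^{-1}).
$$

Thus $\mathrm E(\phi\mid I)$ is itself a linear predictor from $T$. It predicts the function $f$ of $I$ at least as well as $\phi$ does, so $\phi=\mathrm E(\phi\mid I)\in\mathscr M$. The residual $f-\phi$ is then a function of $I$, orthogonal to $\mathscr M$ and to every coordinate of $\mathrm E(T\mid I)$.

Suppose that $f\notin\mathscr M$. Then $f$ has a nonzero mixed difference on four cells (2.2), with $\delta$ and $\varepsilon$ nonadjacent. By Proposition 2.1, these two vertices have neighbours $\gamma$ and $\mu$ in a common continuous component. Choose $K=K_0$ and $h(i)=1\{i_\varepsilon=b\}e_\mu$. By (2.3), the conditional expectation of the statistic $1\{I_\delta=a\}Y_\gamma$ is a positive multiple of

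$$
\chi(i)=1\{i_\delta=a,\ i_\varepsilon=b\}.
$$

With this $\omega$ fixed, (2.5) lets us choose $w$ so that $P$ is any positive product distribution. For every such $P$ we conclude that, in $L^2(P)$,

$$
\operatorname{dist}(f,\mathscr M)=\operatorname{dist}(f,\mathscr M+\mathbb R\chi).
$$

Let $P$ tend to the uniform distribution on the four cells. The right side tends to zero, because $f$ agrees on these cells with a fixed element of $\mathscr M+\mathbb R\chi$. The left side stays away from zero, because every element of $\mathscr M$ has mixed difference zero there. This is a contradiction. □

The algebraic part is an argument of the kind used by Rosenlicht (1969) and Ax (1971). Let $\mathbb F\subset\mathbb F(\zeta)$ be a step of type 1 or 2 with $\zeta$ transcendental, and let $\mathbb E$ consist of the functions algebraic over $\mathbb F(\zeta)$. Let $\mathfrak d$ be the derivation of $\mathbb E$ that vanishes on $\mathbb F$ and has $\mathfrak d\zeta=1$ for type 1 and $\mathfrak d\zeta=\zeta$ for type 2. Its kernel consists of the elements algebraic over $\mathbb F$.

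**LEMMA 7.3.** *If $z$ and $w=e^z$ belong to $\mathbb E$, then $\mathfrak dz$ and $\mathfrak dw/w$ are complex constants.*

**PROOF.** The commutator of $\mathfrak d$ and $\partial_a$ is a derivation that vanishes on $\mathbb F$ and on $\zeta$, and hence on $\mathbb E$. Therefore

$$
\partial_a(\mathfrak dw/w-\mathfrak dz)=\mathfrak d(\partial_aw/w-\partial_az)=0,
$$

so $c=\mathfrak dw/w-\mathfrak dz$ is a constant. Regard $\mathbb F(\zeta,z,w)$ as an algebraic function field in one variable over $\mathbb F$. In terms of its differentials, $dw/w-dz$ equals $c\,d\zeta$ for type 1 and $c\,d\zeta/\zeta$ for type 2.

A logarithmic differential $du/u$ has simple poles at the zeros and poles of $u$, and no others. An exact differential $du$ has multiple poles at the poles of $u$, and no others. For type 1, the equation $dw/w=d(z+c\zeta)$ thus shows that $w$ has no poles, so that $\mathfrak dw=0$. For type 2, $dz$ has at most simple poles, so that $z$ has no poles and $\mathfrak dz=0$. In both cases the claim follows. □

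**PROOF OF THEOREM 7.1(iii).** Here $D>s$. Let $\hat\omega,\hat w,\hat z$ be the estimates, as functions of $t$. By Proposition 2.3, the $n+D-s$ coordinates of $(\hat\omega,\hat w)$ are algebraically independent.

Let $\mathscr A$ be the ring of analytic functions on $\mathscr X$ that are algebraic over $\mathbb C(\omega,w)$. By (2.5) it contains the coordinates of $\mathrm E(T)$ and of every $\beta_f$. Substitution of $(\hat\omega,\hat w)$ is injective on $\mathscr A$. Indeed, a nonzero element satisfies a polynomial equation whose constant term is a nonzero polynomial in $(\omega,w)$, and that term cannot vanish identically at $(\hat\omega,\hat w)$. *An identity between elements of $\mathscr A$ that holds at the estimate therefore holds throughout the enlarged family.*

Suppose that the estimate is Liouvillian. Then so is $(\hat\omega,\hat w)$. Take a tower containing it, and the least $l$ for which all its coordinates are algebraic over $\mathbb F_l$. Since $n+D-s>n$, we have $l\geq1$. By minimality, $\zeta_l$ is transcendental over $\mathbb F_{l-1}$. Define $\mathbb E$ and $\mathfrak d$ from this step, and put

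$$
c_j=\mathfrak d\hat w_j/\hat w_j-\mathfrak d\hat z_j,\qquad j=1,\dots,D.
$$

For $j>s$ we have $\hat w_j=e^{\hat z_j}$, so Lemma 7.3 shows that $c_j$ and $\mathfrak d\hat z_j$ are constants. Let $f=\sum_{j>s}c_jf_j$.

In the enlarged exponential family,

$$
d\,\mathrm E(T)=\operatorname{Cov}(T)\,d\theta+\sum_{j>s}\operatorname{Cov}(T,f_j)\,d\lambda_j,\qquad d\lambda_j=dw_j/w_j-dz_j .
$$

Every derivation obeys the chain rule for algebraic functions. At the estimate $\mathrm E(T)=t$, and $\mathfrak dt=0$. Hence, at the estimate,

$$
(c_1,\dots,c_s,\mathfrak d\hat\omega)=-\beta_f .\tag{7.1}
$$

For $j>s$ it follows that $dz_j(\beta_f)$ equals the constant $-\mathfrak d\hat z_j$ at the estimate, and therefore on all of $\mathscr X$. Lemma 7.2, applied to the real and imaginary parts of $f$, shows that both lie in $\mathscr M$. As $f_{s+1},\dots,f_D$ are independent modulo $\mathscr M$, we get $c_j=0$ for $j>s$, and $f=0$.

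Now (7.1) gives $\mathfrak d\hat\omega=0$ and $c_j=0$ for all $j$. Thus $\mathfrak d\hat z=0$ and $\mathfrak d\hat w=0$. All coordinates of $(\hat\omega,\hat w)$ are then algebraic over $\mathbb F_{l-1}$, contrary to the choice of $l$. □

Returning to the star, take $p=2$. This is the graph $I_1 - Y - I_2$, whose homogeneous model was related by Lauritzen and Wermuth (1989) to additive analysis of variance and to Goodman's association model. Although the graph is a path on three vertices, its estimate cannot be reached by any finite number of algebraic equations, exponentials and quadratures. With the marks interchanged, the path $Y_1 - I - Y_2$ has a rational estimate.

## APPENDIX A

**Graph theory.** We use the theorem of Gavril (1974) that a graph is triangulated if and only if it is the intersection graph of a family of subtrees of a tree.

**PROPOSITION A.1.** *If $\mathcal G$ is triangulated, so is $\mathcal G^\Delta$. Each clique of $\mathcal G^\Delta$ is then complete in $\mathcal G$ or is the boundary of a continuous component.*

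**PROOF.** Represent $\mathcal G$ by subtrees. The subtrees of the vertices in a component $C$ have a connected union, and the unions for different components are disjoint. Contract each union to one node. The subtrees of two discrete vertices now meet exactly when they met before or both met the same union. Thus they represent $\mathcal G^\Delta$.

Pairwise intersecting subtrees have a common node, so each clique consists of all vertices whose subtrees contain some given node. If that node arose from $C$, the clique is $\operatorname{bd}(C)$. Otherwise it is complete in $\mathcal G$. □

## APPENDIX B

**Chordless cycles have no closed form estimates.** Call an algebraic function *solvable* if its minimal polynomial over the rational functions has a solvable Galois group. This property is preserved by analytic continuation, arithmetic and radicals. The next lemma is classical; compare Khovanskii (2014).

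**LEMMA B.1.** (a) *An algebraic function with a closed form is solvable.*

(b) *If $\varphi$ is analytic and solvable on a connected open set and $\Pi$ is a polynomial map of a ball into that set, then $\varphi\circ\Pi$ is solvable.*

**PROOF.** (a) Consider a step $\mathbb F\subseteq\mathbb F(\zeta)$ in which $\zeta$ is algebraic of degree $m$. For type 1, $m\zeta$ differs from its trace by a constant, so the step is trivial. For type 2, $\zeta^m$ is a constant multiple of its norm, so the step is cyclic. A transcendental step does not change the Galois group of a polynomial. Hence the last term of the derived series of the original group survives in the group over $\mathbb F_N$, and it fixes the given root. Being normal in a transitive group, it fixes all roots and is trivial.

(b) The function $\varphi(\Pi(x)+u)$ is solvable over $\mathbb C(x,u)$. Set the coordinates of $u$ to zero one at a time. Each time, the order of vanishing is a valuation, which extends to the Galois closure. The restricted function lies in the residue field. That field is Galois over the rational functions of the remaining variables, and its group is a quotient of a subgroup of the previous group. □

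Suppose now that in case (ii) of Theorem 7.1 the estimate has a closed form. Then its coordinates are solvable. We derive a contradiction in four steps.

*Reduction to a cycle.* Take a chordless cycle of length $\nu\ge4$. A distribution in the model for this cycle, with binary discrete variables, extends to one in the model for $\mathcal G$. To extend it, split level 1 uniformly at random among the nonzero levels, and add the remaining variables as independent uniform or standard normal variables. The new mean value parameter is an affine function of the old one. By Lemma B.1(b), the estimate for the cycle is solvable.

Suppose that the cycle contains both kinds of vertex. As there is no forbidden path and no chord, it has either one discrete vertex or two adjacent ones. Take a distribution in the Gaussian model for the cycle, with zero means and unit variances. Replace the variables at the discrete vertices by symmetric $\pm1$ variables, with the same correlation if there are two, and retain the linear regression of the other variables on them.

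The result belongs to the HCG-model and has the same covariance matrix. Its moments of odd degree vanish. Its mean value parameter, in either model, is therefore an affine function of the edge correlations. Hence the Gaussian estimate is solvable; general variances require only square roots in addition. It remains to exclude Gaussian cycles and binary cycles.

*Reduction to length four.* In the Gaussian case the estimate maximizes the log determinant of the covariance matrix, given the variances and edge covariances. Consider this maximization for $(Y_1,\dots,Y_\nu,X)$, subject to unit variances and

$$
\operatorname{Cov}(Y_j,Y_{j+1})=r_j\ \ (j<\nu),\qquad\operatorname{Cov}(Y_\nu,X)=0,\qquad\operatorname{Cov}(Y_\nu+\epsilon X,Y_1)=r_\nu .
$$

For $\epsilon\ne0$ it is the problem for the cycle of length $\nu+1$, with $Y_{\nu+1}=Y_\nu+\epsilon X$. For $\epsilon=0$ its solution is the estimate for length $\nu$, with $X$ independent. The constraints are linearly independent and the Hessian is negative definite, so the solution is analytic in $(r,\epsilon)$ near $\epsilon=0$. By Lemma B.1(b), solvability for length $\nu+1$ implies solvability for length $\nu$.

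In the binary case, code the levels as $\pm1$ and consider distributions invariant under a common change of sign. Put $b_j=I_jI_{j+1}$, cyclically. The vectors $b$ with $\prod_jb_j=1$ have probabilities proportional to $\prod_{j:b_j=-1}a_j$, and the mean value parameter is affine in $t_j=\Pr(b_j=-1)$. At $a_1,\dots,a_4>0$ and $a_5=\dots=a_\nu=0$, the Jacobian of $a\mapsto t$ is block triangular. Its diagonal blocks are the nonsingular Jacobian for length four and a positive diagonal matrix. The estimate thus continues analytically to $t_5=\dots=t_\nu=0$, where it is the estimate for length four.

*The Gaussian four-cycle.* Take edge correlations $r_1,r_2,r_3,0$, and let $x$ and $y$ be the estimated correlations of $(Y_1,Y_3)$ and $(Y_2,Y_4)$. Put $a=r_1r_2$, $b=r_2r_3$ and $c=r_1r_3$. Apart from terms free of $x$ and $y$, the determinant is

$$
(1-x^2)(1-y^2)+2ax+2by-2cxy .
$$

The likelihood equations are $x(1-y^2)=a-cy$ and $y(1-x^2)=b-cx$. They give

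$$
(y-b)(1-y^2)^2+(a-cy)(c-ay)=0 .
$$

At $a=1$ and $c=0$, this monic quintic becomes $b=y^3(y^2-2)/(1-y^2)^2$. This rational function has degree five and multiplicities $3,1,1$ over $b=0$. Its monodromy group is transitive and contains a 3-cycle, so it contains $A_5$. The Galois group of the quintic over $\mathbb C(a,b,c)$ therefore contains $A_5$, and so does its group over the quadratic extension $\mathbb C(r_1,r_2,r_3)$. Hence $y$ is not solvable.

*The binary four-cycle.* The eight vectors $b$ form four pairs $\pm b^{(k)}$, with the $b^{(k)}$ orthogonal. The differences $d_k=\Pr(b^{(k)})-\Pr(-b^{(k)})$ are thus affine coordinates for $t$. In the model, $\kappa=4\Pr(b^{(k)})\Pr(-b^{(k)})$ does not depend on $k$, so

$$
\sum_{k=1}^4\sqrt{d_k^2+\kappa}=1 .
$$

Restrict to the line $d_k=2^{k/2}x$, with $x>0$ small, and put $u=\kappa/x^2$ and $v_k=\sqrt{u+2^k}$. Then $B=v_1+\dots+v_4$ equals $1/x$.

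The field $\mathbb C(u,v_1,\dots,v_4)$ has degree 16 over $\mathbb C(u)$. Its curve has eight points over $u=\infty$, with local parameter $u^{-1/2}$, corresponding to the sign patterns of the $v_k$ up to a common sign. The function $B$ has simple poles at the five unbalanced patterns and no other poles, so it has degree five. It has simple zeros at the three balanced patterns, since no two of $2,4,8,16$ have the same sum as the other two. Its two remaining zeros are finite.

The involution $v\mapsto-v$ fixes exactly the points at infinity, so it interchanges these two zeros. On the quotient curve, $B^2$ therefore has degree five and multiplicities $1,1,1,2$ over zero. Its monodromy group is transitive of prime degree and contains a transposition, so it is $S_5$.

The function $u$ is infinite at some but not all points of this fibre. It is thus not in $\mathbb C(B^2)$, and it generates the extension of degree five. Its Galois group over $\mathbb C(x)=\mathbb C(B)$ contains $A_5$. Hence $\kappa$ is not solvable. This completes the proof of Theorem 7.1. □
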